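# Near-optimal Regret for Reinforcement Learning with Doubly Logarithmically Many Policy Changes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study undiscounted reinforcement learning in an unknown Markov decision process (MDP) with $S$ states, $A$ actions, diameter $D$ and optimal bias span $H\le D$. The UCRL2 algorithm of Jaksch, Ortner and Auer has regret $O(DS\sqrt{AT\log(T/\delta)})$ at all times $T$ with probability $1-\delta$, and changes its policy $O(SA\log T)$ times. Later algorithms reached the minimax order of regret but kept this number of changes.

We give an algorithm with the same inputs whose regret at all times is $O(\sqrt{(1+H)SAT\log(SA\log(T)/\delta)})$, plus a polynomial term independent of $T$. It changes its policy only $O(\log\log T)$ times, with a coefficient polynomial in $S$, $A$ and $\log(D/\delta)$. For a known and polynomially large horizon, $S+\log_2\log_2T+1$ policies on a fixed schedule suffice.

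Two lower bounds accompany these results. A guarantee for all times requires $\Omega(\log\log T)$ policy changes, and polynomial horizons can require $\Omega(S)$ changes even when $D$ is much smaller than $S$.

**Keywords:** undiscounted reinforcement learning, Markov decision process, regret, policy switching, batched learning

## 1. Introduction

Let $M$ be an MDP with a set $\mathcal S$ of $S\ge2$ states and a set $\mathcal A$ of $A\ge2$ actions. Playing the pair $x=(s,a)$ yields a reward in $[0,1]$ with mean $\bar r(x)$ and, independently, a next state drawn from $P_x$. The learner knows only $\mathcal S$ and $\mathcal A$, and acts along one trajectory without resets.

The *diameter* $D$ is the maximum over $s\ne s'$ of the least expected number of steps needed to get from $s$ to $s'$. We assume it is finite. The optimal average reward $\rho^*$ is then the same from every state, and the *regret* after $T$ steps with rewards $r_1,\dots,r_T$ is
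$$\Delta(T):=T\rho^*-\sum_{t=1}^Tr_t .$$
By the optimality equation (Puterman, 1994), there is a *bias* $h:\mathcal S\to\mathbb R$ whose *gaps*
$$g(s,a):=\rho^*-\bar r(s,a)+h(s)-P_{s,a}h$$
satisfy $\min_ag(s,a)=0$ for all $s$. Its span $H:=\max h-\min h$ is at most $D$.

The main theorem of Jaksch et al. (2010, Theorem 2) states that, with probability at least $1-\delta$, UCRL2 satisfies
$$\Delta(T)\le34\,DS\sqrt{AT\log(T/\delta)}\qquad\text{for all }T>1. \tag{1}$$
To achieve this, it uses up to $SA\log_2(8T/SA)$ policies in $T\ge SA$ steps (their Proposition 18). This count matters whenever a policy must be computed, approved or distributed before it is used.

**Definition 1** *At each step $t$, a learner selects a stationary randomized policy $\pi_t$ from its history and draws its action from $\pi_t(\cdot|s_t)$ with fresh randomness. An* episode *is a maximal interval on which $\pi_t$ is constant. The number of episodes begun by step $T$ is $m(T)$.*

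We strengthen (1) under the same assumptions and with the same quantifiers. The regret falls to the minimax order, and the growth of $m(T)$ falls from $\log T$ to $\log\log T$, which is optimal.

### 1.1 Relation to Previous Work

Jaksch et al. (2010) also proved a regret lower bound of $\Omega(\sqrt{DSAT})$. Bartlett and Tewari (2009) introduced bounds in terms of $H$. Zhang and Ji (2019) reached $\tilde O(\sqrt{HSAT})$ for known $H$. Boone and Zhang (2024) obtained the leading term $O(\sqrt{HSAT\log(SAT/\delta)})$ efficiently and without knowing $H$. Zamir et al. (2026) added variance-dependent bounds and much smaller lower-order terms.

These three minimax-optimal algorithms recompute their policy whenever a state-action count doubles, which gives $O(SA\log T)$ episodes. The order $\sqrt{HSAT}$ is therefore not our contribution. What is new is the number of episodes, and the replacement of $\log T$ by $\log\log T$ in the regret. Our additive term is much larger than that of Zamir et al., and unlike these works we need a finite diameter.

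For bandits with a known horizon, $O(\log\log T)$ batches suffice (Cesa-Bianchi et al., 2013; Perchet et al., 2016; Gao et al., 2019). For MDPs that reset every $L$ steps, Qiao et al. (2022) use $O(LSA\log\log T)$ deterministic policies. Zhang et al. (2022), the closest work to ours, attain minimax regret in that setting with $O(L+\log\log T)$ batches, and prove a lower bound by combination locks.

All these schedules depend on the horizon, and the MDP results depend on resets. We know of no doubly logarithmic bound for a single trajectory. Without resets, a small error in the transition probabilities can greatly change the long-run behavior of a policy. Theorem 6 below also shows that the role of $L$ is not taken over by $D$.

Several of our ingredients are borrowed:

- The first stage follows E³ and R-max (Kearns and Singh, 2002; Brafman and Tennenholtz, 2002).
- Exploration by a logarithmic barrier comes from optimal design (Kiefer and Wolfowitz, 1960). Its combination with estimated gaps appears in Simchi-Levi and Xu (2022), Foster et al. (2021) and Wagenmaker et al. (2021).
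- Lemma 8 is related to entrywise perturbation bounds for Markov chains (O'Cinneide, 1993).
- Following a random surviving candidate is the idea of randomized marking (Fiat et al., 1991).
- The levels $u_j$ of Section 3.2 resemble the max central path of Allamigeon et al. (2022).

## 2. Results

Our algorithm LazyFlow is described in Section 3. It receives only $\mathcal S$, $\mathcal A$ and $\delta\in(0,1/2]$. The initial state is arbitrary, and $C$ denotes an absolute constant that may change between occurrences.

**Theorem 2** *With probability at least $1-\delta$, LazyFlow satisfies for all $T\ge3$*
$$\Delta(T)\le C\sqrt{(1+H)SAT\log\frac{SA\log T}{\delta}}+\Big(DSA\log\frac2\delta\Big)^{C}, \tag{2}$$
*and its number of episodes obeys both*
$$m(T)\le S\big(2+\log_2\log_2(8D)\big)+\log_2T, \tag{3}$$
$$m(T)\le C\,S^2A^2\,\log\frac{DSA}{\delta}\,\log\frac{\log T}{\delta}. \tag{4}$$

Bound (4) depends neither on the gaps nor on the smallest transition probability. A small modification also retains (1), up to its constant, at short horizons.

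**Corollary 3** *There is an algorithm with the same inputs that, with probability at least $1-2\delta$, satisfies (2), (4) and $\Delta(T)\le CDS\sqrt{AT\log(T/\delta)}$ for all $T\ge3$.*

When the horizon is known, the number of episodes can be made independent of $A$ and $D$.

**Theorem 4** *Suppose the learner is given $T\ge(DSA\log(2/\delta))^C$, but not $D$ or $H$. A variant of LazyFlow uses at most $S+\log_2\log_2T+1$ episodes, changes its policy only at times fixed in advance, and with probability at least $1-\delta$ satisfies*
$$\Delta(T)\le C\sqrt{(1+H)SAT\log(SA/\delta)} .$$

Randomized policies are needed to remove $A$, since a deterministic policy tries only one action per state.

The lower bounds allow randomized policies and episodes that end at arbitrary stopping times. The first shows that the dependence of (4) on $T$ is optimal, even for a much weaker regret guarantee.

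**Theorem 5** *Let $K>0$. Suppose that on every MDP with $S=A=2$ and $D=1$, an algorithm has $\Delta(T)\le KT^{2/3}$ for all $T$ with probability at least $19/20$. Then on one such MDP, for each sufficiently large $T$, it has $m(T)\ge C^{-1}\log\log T$ with probability at least $1/2$.*

**Theorem 6** *Let $T\ge\max\{S,D\}$, $D\ge C\log^2T$, and let $m$ be an integer with $1\le m\le S\log D/(C\log T)$. For every algorithm there is an MDP with $S$ states, $A$ actions and diameter at most $D$ on which, with probability at least $1/2$, either $m(T)>m$ or $\Delta(T)=T$.*

Thus the term $S$ in Theorem 4 is of optimal order when $T$ is polynomial in $D$, even if $D$ is a small power of $S$. On fixed schedules the term $\log\log T$ is needed already for Gaussian bandits (Perchet et al., 2016; Gao et al., 2019).

## 3. The LazyFlow Algorithm

LazyFlow first obtains a coarse model and an upper bound $B$ on the diameter. It then runs in phases of doubling length. Each phase uses one policy and produces a new model, but many consecutive phases can share a policy.

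### 3.1 Circulations

Write $d:=SA$, and let $\langle\cdot,\cdot\rangle$ be the inner product of functions on state-action pairs. For a transition kernel $Q$ and $V:\mathcal S\to\mathbb R$, put $\nabla_QV(s,a):=V(s)-Q_{s,a}V$. Let $\operatorname{Var}_QV(x)$ be the variance of $V$ under $Q_x$.

A *$Q$-circulation* is a vector $\nu\ge0$ with $\langle\nu,\nabla_QV\rangle=0$ for all $V$. It is a *flow* if its *mass* $\langle\nu,1\rangle$ equals one. Flows are the stationary state-action distributions of policies. For $P$-flows we have $\langle\mu,g\rangle=\rho^*-\langle\mu,\bar r\rangle$, and the minimum of this quantity is zero. The *policy of* a positive vector $\nu$ plays $a$ in $s$ with probability proportional to $\nu(s,a)$.

We write $f\preceq_Qf'$ if $\langle\nu,f\rangle\le\langle\nu,f'\rangle$ for all $Q$-circulations $\nu$. For $f,f'\ge0$ and $\varepsilon>0$, let $\operatorname{dist}_{Q,\varepsilon}(f,f')$ be the least $t$ such that
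$$\varepsilon+f\preceq_Qt(\varepsilon+f')\quad\text{and}\quad\varepsilon+f'\preceq_Qt(\varepsilon+f).$$
This quantity satisfies a multiplicative triangle inequality.

The algorithm is shown in Figure 1. It uses two absolute constants, $C_0\ge1$ and an integer $c$, which are fixed in Section 4. An estimated MDP $\hat M_j$ has rewards $\hat r_j$, kernel $\hat P_j$, optimal average reward $\hat\rho_j$, bias $\hat h_j$ and gaps $\hat g_j$.

> **Discovery.** Set $B:=\lceil c\,SA\log(2/\delta)\rceil$.
>
> 1. Start a round with $N:=B^c$. A state becomes *known* once each of its actions has been played $N$ times in this round. Estimate each pair from its first $N$ outcomes in the round.
> 2. Repeat $S$ times: fix the policy that is uniform at the currently unknown states and elsewhere minimizes the estimated expected time to reach one of them, and follow it for $N^2$ steps. Where no unknown state can be reached in finite estimated expected time, the policy is arbitrary.
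> 3. If a state remains unknown or the estimated diameter exceeds $B/4$, replace $B$ by $B^2$ and return to Step 1. Otherwise *accept* the estimate as $\hat M_1$ and set
> $$\hat H:=1+\max_{\hat P_1\text{-flows }\mu}\big\langle\mu,\operatorname{Var}_{\hat P_1}\hat h_1-8B\hat g_1\big\rangle .$$
>
> **Phases.** Put $n_j:=2^jN$ for $j\ge0$. For $j\ge1$ put $\ell_j:=\log(16dj^2/\delta)$ and
> $$\varepsilon_1:=1,\qquad\varepsilon_{j+1}:=C_0\sqrt{\hat Hd\ell_j/n_j}.$$
> For $j=1,2,\dots$:
>
> 4. Choose $\lambda_j$ as in Section 3.2 and follow its policy for $n_j$ steps.
> 5. Let $\hat M_{j+1}$ be the empirical MDP of these steps.

*Figure 1: The LazyFlow algorithm.*

### 3.2 Choosing Policies That Last

To stay in use for long, a policy must have a much smaller gap than the learner can currently certify. The algorithm therefore guesses the order of magnitude of every gap and plans as if the guess were right.

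A *candidate* is a function of the form $f(x)=2^{-k(x)}B$ with integers $k(x)\ge0$. Its prior probability is $\prod_x[(k(x)+1)(k(x)+2)]^{-1}$. At phase $j$, the candidate

- *survives* if $\operatorname{dist}_{\hat P_i,\varepsilon_i}(f,\hat g_i)\le18$ for all $i\le j$;
- is *refuted* if $\operatorname{dist}_{\hat P_j,\varepsilon_j}(f,\hat g_j)>6000$.

Phases are grouped into *segments*. When a segment starts at phase $i$, set $Q:=\hat P_i$ and draw $f$ from the prior conditioned on survival. For $j\ge i$ define
$$\mathcal K_j:=\{Q\text{-circulations }\nu:\langle\nu,1+f/\varepsilon_j\rangle\le1\},\qquad u_j(x):=\max_{\nu\in\mathcal K_j}\nu(x).$$
Both the sets $\mathcal K_j$ and the *levels* $u_j(x)\le1$ decrease with $j$. The planned end $b$ of the segment is the largest $j\ge i$ such that
$$\varepsilon_j\ge n_{i-1}^{-1/20}\varepsilon_i\qquad\text{and}\qquad u_j(x)\ge u_i(x)^{3/2}/B\quad\text{for all }x. \tag{5}$$
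Now compute:

- a $Q$-flow $\mu^0$ minimizing $\langle\mu,f\rangle$;
- the maximizer $\bar\nu$ of $\sum_x\log\nu(x)$ over $\mathcal K_b$;
- for $i\le j\le b$, the maximizer $\nu_j$ of $\sum_x\log(1+B^{13}\nu(x))$ over $\mathcal K_j$, with maximum value $\Phi_j$.

In phase $j$, let $j'$ be the last index in $[j,b]$ with $\lfloor\Phi_{j'}\rfloor=\lfloor\Phi_j\rfloor$, and use
$$\lambda_j:=\mu^0+\bar\nu+\nu_{j'}. \tag{6}$$
A new segment starts at the first phase $j$ at which $f$ is refuted or $j=b+1$.

A phase may be impossible to set up, because a pair was not visited, an estimate has infinite diameter, or no candidate survives. The current policy is then kept forever. This happens only on the failure event of the analysis.

### 3.3 The Variant for a Known Horizon

For Theorem 4, run a single discovery round with $B:=\lfloor T^{1/(10c)}\rfloor$. If it is not accepted, keep the last policy. Let $a_k:=2^k+k-1$, and let $J-1$ be the least $k$ with $a_k\ge\frac12\log_2T$. Use $J$ phases with
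$$n_0:=N,\quad n_1:=\lceil\sqrt T\rceil,\quad n_j:=\lceil T2^{-a_{J-j}}\rceil\ \ (2\le j\le J),\quad\ell_j:=\log\frac{16d(J-j+1)^2}{\delta}.$$
Each phase $i$ forms its own segment, with $f:=\hat g_i$ and $b:=i$. This variant draws no candidates and needs only linear and concave programs in $O(SA)$ variables.

## 4. Analysis of LazyFlow (Proofs of (2), (3) and Theorem 4)

Section 4.1 shows that a circulation which carries enough flow across every cut is reproduced, within a constant factor, by its policy. Section 4.2 defines accurate models and shows that discovery provides one. Sections 4.3 and 4.4 form an induction: accurate models give good policies, and good policies give accurate models. Section 4.5 sums the regret.

For $n\ge N$, we write $\operatorname{pol}(n)$ for a quantity bounded by a fixed power of $B\log n$, with exponent independent of $c$. Since $n\ge B^c$, each of the finitely many such quantities below is at most $n^{1/100}$ once $c$ is large. Also $B\ge c$, $B\ge d$ and $B\ge\log(2/\delta)$. We first fix the constant $C_1$ of Lemma 12, then $C_0$, and finally $c$.

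In both schedules $n_j$ is nondecreasing, $\ell_j/n_j$ is nonincreasing, $\ell_j\le\operatorname{pol}(n_j)$, and $\sum_jde^{-\ell_j}\le\delta/8$. By its definition, $1\le\hat H\le B^2$. Hence $\varepsilon_j$ is nonincreasing and $n_j^{-1/2}\le\varepsilon_{j+1}\le1/B$ for $j\ge1$.

### 4.1 Comparing Circulations of Two Kernels

For a nonempty proper subset $U\subset\mathcal S$, the *cut flow* of a $Q$-circulation $\lambda$ is $\sum_{s\in U,a}\lambda(s,a)Q_{s,a}(\mathcal S\setminus U)$. It equals the flow in the opposite direction.

Suppose $Q$ has diameter at most $B$. Consider a round trip that plays all pairs in turn and travels between them by fastest policies. Its expected visit counts form a circulation $\tau$, the *tour* of $Q$. All entries and cut flows of $\tau$ are at least $1$, and its mass is at most $d(B+1)\le2B^2$.

**Lemma 7** *Let $\lambda$ be a $Q$-circulation with cut flows at least $\phi>0$, and let $y:\mathcal S\to[0,\infty)$. Let $G(s,a,s')\ge0$ be an array whose totals across any cut in the two directions differ by at most $\beta$. If*
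$$\sum_{s,a,s'}\Big(\sqrt{G(s,a,s')}-\sqrt{y(s)\lambda(s,a)Q_{s,a}(s')}\Big)^2\le\zeta,$$
*then $\sqrt{\max y}-\sqrt{\min y}\le S(2\sqrt\zeta+\sqrt\beta)/\sqrt\phi$.*

**Proof** Order the states so that $y_1\ge\dots\ge y_S$. Let $U$ consist of the first $k<S$ states, with cut flow $F\ge\phi$. Let $G_{\rm out}$ and $G_{\rm in}$ be the totals of $G$ leaving and entering $U$. The Euclidean triangle inequality gives
$$\sqrt{y_kF}\le\sqrt{G_{\rm out}}+\sqrt\zeta\le\sqrt{G_{\rm in}}+\sqrt\beta+\sqrt\zeta\le\sqrt{y_{k+1}F}+\sqrt\beta+2\sqrt\zeta .$$
Divide by $\sqrt F$ and sum over $k$. ■

For two kernels $Q,Q'$, put $\chi(x):=\sum_{s'}\big(\sqrt{Q_x(s')}-\sqrt{Q'_x(s')}\big)^2$. By Cauchy–Schwarz, $\|Q_x-Q'_x\|_1\le2\sqrt{\chi(x)}$.

**Lemma 8** *Let $\lambda$ be a positive $Q$-circulation with cut flows at least $\phi>0$ and $\langle\lambda,\chi\rangle\le\phi/(100S^2)$. Then there is a $Q'$-circulation $\lambda'$ with the same policy, with $\lambda\le\lambda'\le2\lambda$, and with cut flows at least $\phi/2$.*

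**Proof** Take a stationary measure of this policy under $Q'$. It has the form $\lambda'(s,a)=y(s)\lambda(s,a)$, and we scale it so that $\max y=2$. Apply Lemma 7 with $G(x,s')=\lambda'(x)Q'_x(s')$, $\beta=0$ and $\zeta=2\langle\lambda,\chi\rangle$. This gives $\sqrt2-\sqrt{\min y}\le\sqrt2/5$, so $y\ge1$. By the triangle inequality, each cut flow of $\lambda'$ is then at least $(\sqrt\phi-\sqrt{\langle\lambda,\chi\rangle})^2\ge\phi/2$. ■

**Lemma 9** *Let $Q,Q'$ have diameter at most $B$. Let $p$ be a function with $0<p\le3B$ such that $B^9\chi\preceq p$ holds for one of the two kernels. If $f\ge0$ and $f\preceq p$ holds for either kernel, then $f\preceq3p$ holds for the other.*

**Proof** We show that $K\chi\preceq_Qp$ and $f\preceq_Qp$ imply $f\preceq_{Q'}3p$ whenever $K\ge6000B^7$. This suffices: taking $f=B^9\chi$ shows that the first condition holds for both kernels with $K=B^9/3$.

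Let $\nu\ne0$ be a $Q'$-circulation, scaled so that $\max\{4\langle\nu,p\rangle,K\langle\nu,\chi\rangle\}=1$. Let $\tau$ be the tour of $Q'$, and put $\phi:=1/(8\langle\tau,p\rangle)$ and $\lambda:=\nu+\phi\tau$. Then $\langle\lambda,p\rangle\le3/8$, and $\lambda$ has cut flows at least $\phi\ge1/(48B^3)$.

Testing $K\chi\preceq_Qp$ on the tour of $Q$ gives $\max\chi\le6B^3/K$. Therefore
$$\langle\lambda,\chi\rangle/\phi\le(48B^3+12B^5)/K\le1/(100S^2).$$
Lemma 8 yields a $Q$-circulation $\lambda'\ge\nu$ with $\langle\lambda',p\rangle\le3/4$. Hence $K\langle\nu,\chi\rangle\le3/4$, and the scaling forces $\langle\nu,p\rangle=1/4$. Finally, $\langle\nu,f\rangle\le\langle\lambda',f\rangle\le3/4=3\langle\nu,p\rangle$. ■

### 4.2 Accurate Models

Let $\chi_j$ be the function $\chi$ for $P$ and $\hat P_j$, and let $\xi_j:=\hat r_j-\bar r+(\hat P_j-P)h$. We call $\hat M_j$ *accurate* if $D\le B/2$, the diameter of $\hat P_j$ is at most $B$, and
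$$\chi_j\preceq_Pn_{j-1}^{-1/9}(\varepsilon_j+g),\qquad|\xi_j|\preceq_P\tfrac1{12}(\varepsilon_j+g). \tag{7}$$
In that case $g\le H+1\le B$ and $\hat g_j\le2B$.

**Lemma 10** *Let $\hat M_j$ be accurate, and let $n_{j-1}^{-1/20}\varepsilon_j\le\varepsilon\le1$. For the kernels $P$ and $\hat P_j$ the following hold.*

*(a) Lemma 9 applies with $p=\varepsilon+g$.*

*(b) If $0\le f\le2B$ and $\operatorname{dist}_{\cdot,\varepsilon}(f,g)\le t\le B$ for one kernel, then this distance is at most $3t$ for the other.*

*(c) Some $\hat P_j$-flow $\mu$ has $\langle\mu,\varepsilon+g\rangle\le3\varepsilon$.*

*(d) $\operatorname{dist}_{\hat P_j,\varepsilon_j}(\hat g_j,g)\le6$.*

**Proof** Write $n=n_{j-1}$. By (7), $\chi_j\preceq_Pn^{-1/20}(\varepsilon+g)$, which gives (a).

Consequently $\chi_j\preceq3n^{-1/20}(\varepsilon+g)$ for both kernels. Under the assumption of (b), $\chi_j\preceq3Bn^{-1/20}(\varepsilon+f)$ for one of them. So Lemma 9 also applies with $p=\varepsilon+f$, and both inequalities defining the distance transfer.

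For (c), let $t$ be the minimum of $\langle\mu,\varepsilon+g\rangle$ over $\hat P_j$-flows. By (a), the constant function $t$ satisfies $t\preceq_P3(\varepsilon+g)$. Testing on an optimal $P$-flow gives $t\le3\varepsilon$.

For (d), take $\varepsilon=\varepsilon_j$. We have $\hat r_j-\nabla_{\hat P_j}h=\rho^*-g+\xi_j$, and $|\xi_j|\preceq_{\hat P_j}(\varepsilon+g)/4$ by (a). Together with (c), this gives
$$\gamma:=\hat\rho_j-\rho^*=\max_{\hat P_j\text{-flows }\mu}\langle\mu,\xi_j-g\rangle\in[-3\varepsilon,\varepsilon/4].$$
For any $\hat P_j$-flow $\mu$, the numbers $X=\langle\mu,\varepsilon+g\rangle$ and $\hat X=\langle\mu,\varepsilon+\hat g_j\rangle$ are at least $\varepsilon$ and satisfy $\hat X=X-\langle\mu,\xi_j\rangle+\gamma$. Hence $\hat X\le\frac32X$ and $\frac34X\le\hat X+3\varepsilon\le4\hat X$. ■

Let $\sigma^2(x)$ be the variance of $r+h(s')$ when $x$ is played. The following lemma is proved in Appendix A.

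**Lemma 11** *We have $\sigma^2\preceq_P1+2H$. Moreover, with probability at least $1-\delta/8$, a discovery round with $B\ge8D$ is accepted if it is reached, the accepted model $\hat M_1$ is accurate, and*
$$\hat H\le2+4H,\qquad\sigma^2\preceq_P2\hat H+24Bg. \tag{8}$$

### 4.3 Accurate Models Give Good Policies

For a positive vector $\lambda$, define
$$w_\lambda(x):=\min\{1/\lambda(x),\ B^2/\sqrt{\lambda(x)}\}.$$
This weight will control the estimation error. Its second branch lets a policy sample rarely needed pairs much less often than other near-optimal policies would.

**Lemma 12** *Suppose $\hat M_1,\dots,\hat M_j$ are accurate. Then the policy of phase $j$ is the policy of a $P$-flow $\mu$ whose entries and cut flows are at least $n_j^{-3/4}$, and*
$$\langle\mu,g\rangle\le C_1\varepsilon_j,\qquad w_\mu\preceq_PC_1d\,(1+g/\varepsilon_j). \tag{9}$$
*Here $C_1$ is an absolute constant independent of $C_0$ and $c$.*

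**Proof** Let $i,b,Q,f$ belong to the current segment, and write $\lambda=\lambda_j$ and $n=n_{i-1}$. Since $f$ is not refuted, Lemma 10(d) gives $\operatorname{dist}_{\hat P_j,\varepsilon_j}(f,g)\le36000$. Apply Lemma 10(b) first to $\hat M_j$ and then to $\hat M_i$, as the first condition in (5) permits. This yields
$$\operatorname{dist}_{Q,\varepsilon_j}(f,g)\le324000. \tag{10}$$

*The gap.* Both $\bar\nu$ and $\nu_{j'}$ lie in $\mathcal K_j$. By (10) and Lemma 10(c), $\langle\mu^0,f\rangle\le C\varepsilon_j$. Thus $\lambda$ has mass in $[1,3]$, and (10) gives $\langle\lambda,g\rangle\le C\varepsilon_j$.

*The weights.* Put $u_0:=B^{-13}$. Optimality of $\nu_j$ gives
$$\sum_x\frac{\nu(x)-\nu_j(x)}{u_0+\nu_j(x)}\le0\qquad\text{for all }\nu\in\mathcal K_j .$$
Let $z:=(u_0+\nu_{j'})/(u_0+\nu_j)$. Taking $\nu=\nu_{j'}$ shows $\sum_x(z(x)-1)\le0$, while $\sum_x\log z(x)=\Phi_{j'}-\Phi_j\ge-1$. The nonnegative terms $z-1-\log z$ therefore sum to at most $1$, so $z\ge e^{-2}$ everywhere. It follows that
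$$\sum_x\frac{\nu(x)}{u_0+\nu_{j'}(x)}\le8d\qquad\text{for all }\nu\in\mathcal K_j. \tag{11}$$
Similarly, optimality of $\bar\nu$ gives $\sum_x\nu(x)/\bar\nu(x)\le d$, and hence $\bar\nu\ge\nu/d$, for all $\nu\in\mathcal K_b$.

Fix $\nu\in\mathcal K_j$. By (11), the pairs with $\nu_{j'}(x)\ge u_0$ contribute at most $16d$ to $\langle\nu,w_\lambda\rangle$. For any other pair, (11) gives $u_j(x)\le16du_0\le16B^{-12}$, and (5) gives $\lambda(x)\ge u_b(x)/d\ge u_j(x)^{3/2}/B^2$. Hence
$$\nu(x)w_\lambda(x)\le B^3u_j(x)^{1/4}\le2 .$$
So $w_\lambda\preceq_Q18d(1+f/\varepsilon_j)$. By (10) and Lemma 10(a), $w_\lambda\preceq_PCd(1+g/\varepsilon_j)$.

*Passing to the true kernel.* If $\tau$ is the tour of $Q$, then $\varepsilon_b\tau/(6B^3)\in\mathcal K_b$. Thus all entries and cut flows of $\lambda$ are at least
$$\phi:=\varepsilon_b/(6B^4)\ge n^{-1/20}\varepsilon_i/(6B^4).$$
By (7) and Lemma 10(a),
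$$\langle\lambda,\chi_i\rangle\le3n^{-1/9}\langle\lambda,\varepsilon_i+g\rangle\le Cn^{-1/9}\varepsilon_i\le\phi/(100S^2).$$
Lemma 8 and normalization give a $P$-flow $\mu$ with the same policy and $\lambda/6\le\mu\le2\lambda$. This proves (9). Its entries and cut flows are at least $\phi/12$, which is at least $n^{-3/4}\ge n_j^{-3/4}$ because $\varepsilon_i\ge n^{-1/2}$. ■

### 4.4 Good Policies Give Accurate Models

We use two standard inequalities. If $X$ is binomial, then
$$\mathbb P\big\{|\sqrt X-\sqrt{\mathbb EX}|>\sqrt L\big\}\le2e^{-L}. \tag{12}$$
This is the Chernoff bound combined with $\mathrm{kl}(p,q)\ge(\sqrt p-\sqrt q)^2$.

The second is due to Freedman (1975). For martingale differences bounded in absolute value by $B$, the probability that some partial sum exceeds $\sqrt{2V\ell}+B\ell$ while its conditional variances sum to at most $V$ is at most $e^{-\ell}$.

**Lemma 13** *Condition on a history for which $D\le B/2$, (8) and the conclusion of Lemma 12 hold. With probability at least $1-3de^{-\ell_j}$, the model $\hat M_{j+1}$ is accurate, and the regret over every initial part of phase $j$ is at most*
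$$C\Big(n_j\varepsilon_j+\sqrt{(1+H)n_j\ell_j}\Big).$$

**Proof** Write $n=n_j$, $\ell=\ell_j$, $\varepsilon=\varepsilon_{j+1}$ and $w=w_\mu$.

*Visit counts.* Let $G(s,a,s')$ count the transitions of the phase, with marginals $G(x)$ and $G(s)$. Put $y(s):=G(s)/\sum_a\mu(s,a)$. The outcomes $(a,s')$ of successive visits to $s$ can be read from an i.i.d. sequence. Apply (12) to every triple and every prefix of length at most $n$. Except with probability $e^{-\ell}$, the hypothesis of Lemma 7 then holds for $\mu$ with
$$\zeta=dS\big(\ell+\log(2dSn)\big)\le\operatorname{pol}(n).$$
A trajectory crosses each cut in alternating directions, so we may take $\beta=1$. Hence
$$\sqrt{\max y}-\sqrt{\min y}\le\operatorname{pol}(n)\,n^{3/8}\le\sqrt n/10 .$$
Also $\min y\le n\le\max y$, and $|\sqrt{G(x)}-\sqrt{y(s)\mu(x)}|\le\sqrt\zeta\le\sqrt{n\mu(x)}/10$. Therefore
$$n\mu(x)/2\le G(x)\le2n\mu(x)\qquad\text{for all }x. \tag{13}$$

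*The kernel.* The triangle inequality gives $\sqrt{G(x)\chi_{j+1}(x)}\le2\sqrt\zeta$, so $\chi_{j+1}\le8\zeta/(n\mu)\le8\zeta n^{-1/4}$. By Lemma 14 in Appendix A, the estimated diameter is at most $2D\le B$.

Since $\mu\ge n^{-3/4}$, both branches in the definition of $w$ give $1/(n\mu)\le n^{-5/8}w$. Using (9) and $n^{-1/2}\le\varepsilon\le\varepsilon_j$, we obtain
$$1/(n\mu)\preceq_PC_1d\,n^{-1/8}(\varepsilon+g). \tag{14}$$
This proves the first relation in (7).

*The error $\xi_{j+1}$.* Apply Freedman's inequality, with both signs, to the centered values of $r+h(s')$ in the first $\lfloor2n\mu(x)\rfloor$ outcomes of each pair. Except with probability $2de^{-\ell}$, (13) implies
$$|\xi_{j+1}|\le4\sigma\sqrt{\ell/(n\mu)}+2B\ell/(n\mu).$$
We have $\sigma\sqrt{\ell/(n\mu)}=(\varepsilon/C_0)\,\sigma/\sqrt{\hat Hd\mu}$. The last factor is at most $\sigma^2/\hat H+1/(d\mu)$. It is also at most $B^2/(d\sqrt\mu)$, since $\sigma,d\le B$ and $\hat H\ge1$. By (8), (9) and $B\varepsilon\le1$,
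$$\sigma\sqrt{\frac{\ell}{n\mu}}\le\frac{\varepsilon}{C_0}\Big(\frac{\sigma^2}{\hat H}+\frac wd\Big)\preceq_P\frac{24+C_1}{C_0}(\varepsilon+g).$$
Choose $C_0:=100(24+C_1)$. Together with (14), this proves the second relation in (7).

*The regret.* Let $x_t$ be the pair played at step $t$, and let $Y_t$ be the centered value of $r_t+h(s_{t+1})$. Then
$$\rho^*-r_t=g(x_t)-Y_t+h(s_{t+1})-h(s_t).$$
By (13) and (9), the gaps sum to at most $2C_1n\varepsilon_j$. By (13) and Lemma 11, the conditional variances sum to at most $2n(1+2H)$. Except with probability $e^{-\ell}$, all partial sums of $-Y_t$ are therefore at most $2\sqrt{(1+2H)n\ell}+B\ell$. The bias terms telescope, and $H+B\ell\le\sqrt n$. ■

### 4.5 Completing the Proofs

Lemmas 11–13 and a union bound show that, with probability at least $1-\delta/2$, all models are accurate and, for every $T$,
$$\Delta(T)\le T_0+C\sum_j\Big(n_j\varepsilon_j+\sqrt{(1+H)n_j\ell_j}\Big). \tag{15}$$
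Here $T_0$ is the time spent on discovery, and the sum is over phases begun by step $T$.

**Proof of (2) and (3)** Since $B$ is squared after each rejected round, there are at most $2+\log_2\log_2(8D)$ rounds, each with at most $S$ episodes. The final $B$ is at most the larger of its initial value and $64D^2$. Hence
$$T_0+n_1\le3SN^2\le(DSA\log(2/\delta))^C .$$
Every phase begun by step $T$ has $n_j\le T$, so there are at most $\log_2T$ of them. This gives (3). By (8), the remaining terms in (15) are at most $C\sqrt{(1+H)d\,n_j\ell_j}$ each. Summing over the doubling lengths gives (2). ■

**Proof of Theorem 4** The assumption on $T$ ensures $B\ge\max\{8D,\ cSA\log(2/\delta)\}$, so the analysis applies. There are at most $S+J\le S+\log_2\log_2T+1$ episodes. Discovery and the first phase contribute at most $C\sqrt T$ to (15). For $j=J-k\ge2$,
$$\sqrt{n_j}\le\frac{n_j}{\sqrt{n_{j-1}}}\le2\sqrt T\,2^{a_{k+1}/2-a_k}=4\sqrt T\,2^{-k/2}.$$
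The remaining phases thus contribute at most
$$C\sqrt{(1+H)dT}\sum_{k\ge0}2^{-k/2}\sqrt{\log\frac{16d(k+2)^2}{\delta}}\le C\sqrt{(1+H)dT\log\frac d\delta}.\qquad■$$

## 5. The Doubly Logarithmic Bound (Proofs of (4) and Corollary 3)

Within a segment, $\Phi_j$ is nonincreasing and lies in $[0,d\log(1+B^{13})]$. By (6), the policy changes only when $\lfloor\Phi_j\rfloor$ does. A segment therefore contains at most $Cd\log B$ episodes, and it remains to count segments.

Condition on the discovery stage, which fixes the sequence $\varepsilon_j$. We count on the event of Section 4.5 that all models are accurate. Consider a segment that starts at phase $i$ and is followed by one starting at phase $j$, no later than step $T$. There are three cases.

**Case 1: the first condition in (5) fails at $j$.** If $i\ge2$, then $n_{j-1}\ge n_{i-1}^{1.1}$, because $\ell_j$ increases with $j$. This case occurs at most $C\log\log T$ times.

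**Case 2: that condition holds, and $f$ is not refuted at $j$.** Then $u_j(x)<u_i(x)^{3/2}/B$ for some pair $x$. Define the true levels $u_k^*(x)$ in the same way as $u_k(x)$, with $(P,g)$ in place of $(Q,f)$. Equivalently, $u_k^*(x)$ is the least $u$ with $\varepsilon_k\mathbf 1_x\preceq_Pu\,(\varepsilon_k+g)$.

The derivation of (10) applies at both $i$ and $j$. With Lemma 10(a), it shows that $u_k$ and $u_k^*$ agree within an absolute factor, independent of $c$, for $k\in\{i,j\}$. As $B\ge c$ is large, we get $u_j^*(x)\le u_i^*(x)^{3/2}/2$, that is,
$$\log\frac4{u_j^*(x)}\ge\frac32\log\frac4{u_i^*(x)} .$$
The true levels are nonincreasing and at most $1$. The tour of $P$ shows that they are at least $\varepsilon_j/(6B^3)\ge1/T$. So this case occurs at most $C\log\log T$ times per pair, and $Cd\log\log T$ times in all.

**Case 3: $f$ is refuted at $j$.** For each candidate $f'$, let $j(f')$ be the first phase $k$ with $\operatorname{dist}_{P,\varepsilon_k}(f',g)>324$, or infinity if there is none. This number does not depend on the observations made after discovery. Lemma 10(b,d) gives, for every $k$,
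$$\operatorname{dist}_{\hat P_k,\varepsilon_k}(f',\hat g_k)\le18\ \Longrightarrow\ \operatorname{dist}_{P,\varepsilon_k}(f',g)\le324\ \Longrightarrow\ \operatorname{dist}_{\hat P_k,\varepsilon_k}(f',\hat g_k)\le5832 .$$
Thus $j(f)\le j$, and no $f'$ with $j(f')\le j(f)$ survives at phase $j$.

Call a draw $f$ *lucky* if the set $\{f':j(f')\le j(f)\}$ has probability at least $1/2$ under the distribution from which $f$ was drawn. A lucky segment that ends in Case 3 halves the prior mass of the survivors.

This mass cannot become very small. Let $J$ be the last phase begun by step $T$, and round $\max\{g,\varepsilon_J\}$ up to a candidate $f^*$. For all $k\le J$ we have $\varepsilon_k+g\le\varepsilon_k+f^*\le3(\varepsilon_k+g)$, so $f^*$ survives by Lemma 10(d). Its prior mass is at least
$$\big(2+\log_2(B/\varepsilon_J)\big)^{-2d}\ge(C\log T)^{-2d}.$$
Hence at most $Cd\log\log T$ lucky segments end in Case 3.

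**Combining the cases.** At most $Cd\log\log T$ lucky segments begin by step $T$. Given the past, each draw is lucky with probability at least $1/2$. If $Z_k$ counts the lucky draws among the first $k$, then $\exp(k/4-Z_k)$ is a supermartingale. So with probability at least $1-\delta/2$,
$$k\le4Z_k+4\log(2/\delta)\qquad\text{for all }k.$$
There are therefore at most $C(d\log\log T+\log(1/\delta))$ segments. Since $\log B\le C\log(DSA/\delta)$, this proves (4); the discovery episodes are absorbed in that bound. The proof of Theorem 2 is complete. ■

**Proof of Corollary 3** Before the $k$-th discovery round, run a fresh copy of UCRL2 with confidence parameter $2^{-k}\delta$ for $N^6$ steps, where $N$ belongs to that round. This adds polynomially many steps and at most $CSA\log B$ episodes, so (2) and (4) persist.

The lengths of these runs grow at least geometrically. By (1), their total regret is at most $CDS\sqrt{AT\log(T/\delta)}$ at all times, with probability at least $1-\delta$. Any round begun by step $T$ has $N^6\le T$.  Discovery and the first phase therefore contribute at most $3SN^2\le\sqrt T$. The later phases contribute at most the first term of (2), and they occur only when $T\ge SA$. ■

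## 6. The Lower Bounds (Proofs of Theorems 5 and 6)

### 6.1 Dependence on the Horizon

Consider two states with deterministic actions *stay* and *move*. Moving yields reward $0$, and staying yields a Bernoulli reward with mean $1/2$. Put $\delta=1/20$.

We first show that, for each state $s$,
$$\mathbb P\{s\text{ is visited at most }T^{1/3}\text{ times in }T\text{ steps}\}\le\delta+o(1). \tag{16}$$
Raise the mean of staying in $s$ to $1/2+T^{-1/4}$. The event in (16) involves at most $T^{1/3}+1$ of the altered rewards. By Pinsker's inequality, its probability changes by $O(T^{1/6-1/4})=o(1)$.

In the altered MDP, except with probability $o(1)$, this event implies a total reward of at most $T/2+2T^{2/3}$. The regret is then at least $T^{3/4}-2T^{2/3}>KT^{2/3}$. This proves (16).

Return to the original MDP, and apply (16) to both states at $T=t^3$ and $T=t^9$. With probability at least $1-4\delta-o(1)$, both states are visited in each of the intervals $(t,t^3]$ and $(t^3,t^9]$. The learner then moves in both directions during $(t,t^9]$.

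Let $q$ be the smaller of the two probabilities of moving under $\pi_t$. Consider the process that keeps $\pi_t$ until step $t^{40}$. It agrees with the learner's process as long as no new episode begins.

- If $q\le t^{-10}$, the rarer move occurs in $(t,t^9]$ with probability at most $1/t$.
- If $q>t^{-10}$, then with probability $1-o(1)$ there are at least $t^{30}/2$ moves, and the rewards exceed their means by at most $t^{21}$ in total. The regret at step $t^{40}$ is then at least $t^{30}/4-t^{21}>Kt^{80/3}$.

Hence, for large $t$, the probability that no episode begins in $(t,t^{40}]$ is at most $5\delta+o(1)\le0.3$.

For large $T$ there are $k\ge C^{-1}\log\log T$ disjoint intervals of this form below $T$. By Markov's inequality, with probability at least $1/2$, at least $0.4k$ of them contain the start of an episode. ■

### 6.2 Dependence on the Number of States

Put $p:=D^{-1/2}$, $L:=4\lceil\log(20T)/\log(1/p)\rceil+24$ and $k:=\lfloor S/(L+2)\rfloor$. Since $L=O(\log T/\log D)$, the assumption on $m$ gives $k\ge4m$.

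A *lock* has states $1,\dots,L+1$. Each state $i\le L$ has a secret action that advances to $i+1$ with probability $p$ and otherwise stays at $i$. All other actions return to state $1$ of the same lock. The lock is *opened* when state $L+1$ is reached. There, one fixed action stays and the others leave the lock.

Use the first states of $k$ locks as the leaves of a balanced binary tree, in which actions move deterministically to the children. Leaving a lock leads to the root through a deterministic path formed by the at most $L+2$ unused states. The learner starts at the root. The diameter is at most
$$2L\sqrt D+L+4+\log_2S\le D .$$
Choose all secret actions and one special lock independently and uniformly. Staying in the last state of the special lock yields reward $1$, and all other rewards are $0$. Thus $\rho^*=1$.

Fix a stationary policy independently of the secrets of a lock. If it plays the secret action at state $i$ with probability $\alpha_i\le1/2$, then it passes this state before a reset with probability
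$$\frac{\alpha_ip}{\alpha_ip+1-\alpha_i}\le p .$$
The events $\alpha_i\le1/2$ are independent, and each has probability at least $1/2$. By Hoeffding's inequality, at least $L/4$ of them occur except with probability $e^{-L/8}$. There are at most $T$ attempts in $T$ steps, so the policy opens the lock with probability at most
$$e^{-L/8}+Tp^{L/4}\le1/10 .$$

Modify the algorithm so that it keeps its $m$-th policy forever. Run it with all rewards set to zero, and let $X$ be the number of distinct locks opened in $T$ steps. A lock cannot be left unopened, so at most $X+1$ locks are entered. For the same reason, at most $m-1$ locks see a policy change between their first step and their opening.

The policy used at the first step in a new lock is independent of that lock's secrets. Hence
$$\mathbb EX\le m-1+(\mathbb EX+1)/10,$$
which gives $\mathbb EX\le2m\le k/2$.

The process with rewards agrees with this one until the special lock is opened. That happens with probability $\mathbb EX/k\le1/2$. For some fixed choice of the MDP, the modified algorithm therefore earns nothing with probability at least $1/2$. It agrees with the original algorithm unless $m(T)>m$. ■

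## 7. Open Problems

The exponent of the additive term in (2) is large, and we have not optimized it. We do not know how few episodes are compatible with minimax regret when $T$ is close to $DSA$.

The dependence of (4) on $T$ is optimal, but our lower bounds do not explain its coefficient $S^2A^2$. Drawing a surviving candidate by rejection sampling may also take time exponential in $SA$. Using $f=\hat g_i$ and $b=i$ in every phase avoids this step and preserves (2) and (3) by the same proof. We do not have an efficient algorithm satisfying (4).

## Appendix A. Technical Details for the Discovery Stage

### A.1 Hitting Times and Variances

**Lemma 14** *Suppose a policy reaches a target set from every state in expected time at most $R$ under $Q$. If $\|Q_x-Q'_x\|_1\le1/R$ outside the target, its expected hitting times under $Q'$ are at most $2R$.*

**Proof** Let $V\in[0,R]$ be the hitting time function under $Q$. Outside the target, $|(Q_x-Q'_x)V|\le1/2$. Hence $V$ decreases by at least $1/2$ per step in expectation under $Q'$. Optional stopping gives the claim. ■

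For a $P$-flow $\mu$ and a function $V$ with values in $[0,R]$, stationarity gives
$$\langle\mu,\operatorname{Var}_PV\rangle=\sum_{s,a}\mu(s,a)\big(V(s)^2-(P_{s,a}V)^2\big)\le2R\langle\mu,(\nabla_PV)^+\rangle=2R\langle\mu,(\nabla_PV)^-\rangle. \tag{17}$$
Both ends of (17) are invariant under shifts of $V$, so $R$ may be taken to be its span. Since $\nabla_Ph=g-\rho^*+\bar r\ge-1$, we get $\operatorname{Var}_Ph\preceq_P2H$. As $\sigma^2\le1/4+\operatorname{Var}_Ph$, this proves the first claim of Lemma 11.

### A.2 Acceptance of a Round

In each round, read the outcomes of each pair from an i.i.d. sequence. By (12) and Hoeffding's inequality, except with probability $\delta/N$, the first $N$ outcomes of every pair satisfy
$$|\hat r(x)-\bar r(x)|\le N^{-1/3},\qquad\|\hat P_x-P_x\|_1\le2\sqrt{\chi(x)}\le N^{-1/3}. \tag{18}$$
If such a round is accepted, Lemma 14 gives $D\le B/2$. Then (18) implies (7) pointwise for $j=1$, so $\hat M_1$ is accurate.

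Now let $B\ge8D$, and consider a repetition of Step 2 that starts with a nonempty set $U$ of unknown states. By Lemma 14, the optimal estimated time to reach $U$ is at most $2D$. Applying the lemma again, the chosen policy reaches $U$ in true expected time at most $4D\le B/2$.

Each block of $B+1$ steps therefore contains a step in $U$ with conditional probability at least $1/2$. There are more than $16dN$ blocks, so except with probability $e^{-N}$, some state of $U$ is visited at least $2AN$ times. Except with probability $de^{-N/4}$, the first $2AN$ uniform action draws at every state of $U$ include each action $N$ times. A new state then becomes known.

After $S$ repetitions all states are known, except with probability $\delta/N$. The estimated diameter is at most $2D\le B/4$, so the round is accepted. The failure probabilities $2\delta/N$ sum to at most $\delta/8$ over the rounds.

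### A.3 Proof of (8)

In this section, $\approx$ and $\lesssim$ denote equality and inequality up to an additive error $\operatorname{pol}(N)N^{-1/3}$. This error is smaller than $1$.

Let $F$ be a function on pairs bounded by $\operatorname{pol}(N)$. The optimality equation for the reward $F$ gives $F\le\rho_F+\nabla_Ph_F$, where $\rho_F$ is the maximum of $\langle\mu,F\rangle$ over $P$-flows and $h_F$ has span at most $\operatorname{pol}(N)$. By (18), $\nabla_Ph_F\approx\nabla_{\hat P_1}h_F$. The same argument applies with the kernels exchanged. So the maxima of $\langle\mu,F\rangle$ over $P$-flows and over $\hat P_1$-flows agree up to the allowed error.

In particular, $\hat\rho_1\approx\rho^*$. Thus $V:=\hat h_1-h$, which has span at most $2B$, satisfies $\nabla_PV\approx\hat g_1-g$. For every $P$-flow $\mu$, it follows that $\langle\mu,\hat g_1\rangle\approx\langle\mu,g\rangle$. Since $\hat g_1\ge0$, (17) also gives $\langle\mu,\operatorname{Var}_PV\rangle\lesssim4B\langle\mu,g\rangle$. Furthermore,
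$$\hat H-1\approx\max_{P\text{-flows }\mu}\langle\mu,\operatorname{Var}_P\hat h_1-8Bg\rangle .$$
From $\operatorname{Var}_P\hat h_1\le2\operatorname{Var}_Ph+2\operatorname{Var}_PV$ we obtain $\hat H-1\lesssim4H$. From $\operatorname{Var}_Ph\le2\operatorname{Var}_P\hat h_1+2\operatorname{Var}_PV$ we obtain
$$\langle\mu,\operatorname{Var}_Ph\rangle\lesssim2(\hat H-1)+24B\langle\mu,g\rangle .$$
These two bounds give (8) and complete the proof of Lemma 11. ■

## References

X. Allamigeon, D. Dadush, G. Loho, B. Natura, and L. A. Végh. Interior point methods are not worse than simplex. In *FOCS*, 2022.

P. L. Bartlett and A. Tewari. REGAL: A regularization based algorithm for reinforcement learning in weakly communicating MDPs. In *UAI*, 2009.

V. Boone and Z. Zhang. Achieving tractable minimax optimal regret in average reward MDPs. arXiv:2406.01234, 2024.

R. I. Brafman and M. Tennenholtz. R-max – a general polynomial time algorithm for near-optimal reinforcement learning. *J. Mach. Learn. Res.*, 3:213–231, 2002.

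N. Cesa-Bianchi, O. Dekel, and O. Shamir. Online learning with switching costs and other adaptive adversaries. In *NIPS*, 2013.

A. Fiat, R. M. Karp, M. Luby, L. A. McGeoch, D. D. Sleator, and N. E. Young. Competitive paging algorithms. *J. Algorithms*, 12:685–699, 1991.

D. J. Foster, S. M. Kakade, J. Qian, and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

D. A. Freedman. On tail probabilities for martingales. *Ann. Probab.*, 3:100–118, 1975.

Z. Gao, Y. Han, Z. Ren, and Z. Zhou. Batched multi-armed bandits problem. In *NeurIPS*, 2019.

T. Jaksch, R. Ortner, and P. Auer. Near-optimal regret bounds for reinforcement learning. *J. Mach. Learn. Res.*, 11:1563–1600, 2010.

M. J. Kearns and S. P. Singh. Near-optimal reinforcement learning in polynomial time. *Mach. Learn.*, 49:209–232, 2002.

J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canad. J. Math.*, 12:363–366, 1960.

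C. A. O'Cinneide. Entrywise perturbation theory and error analysis for Markov chains. *Numer. Math.*, 65:109–120, 1993.

V. Perchet, P. Rigollet, S. Chassang, and E. Snowberg. Batched bandit problems. *Ann. Statist.*, 44:660–681, 2016.

M. L. Puterman. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 1994.

D. Qiao, M. Yin, M. Min, and Y.-X. Wang. Sample-efficient reinforcement learning with loglog(T) switching cost. In *ICML*, 2022.

D. Simchi-Levi and Y. Xu. Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability. *Math. Oper. Res.*, 47, 2022.

A. Wagenmaker, J. Katz-Samuels, and K. Jamieson. Experimental design for regret minimization in linear bandits. In *AISTATS*, 2021.

G. Zamir, M. Zurek, and Y. Chen. Optimal variance-dependent regret bounds for infinite-horizon MDPs. arXiv:2603.23926, 2026.

Z. Zhang and X. Ji. Regret minimization for reinforcement learning by evaluating the optimal bias function. In *NeurIPS*, 2019.

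Z. Zhang, Y. Jiang, Y. Zhou, and X. Ji. Near-optimal regret bounds for multi-batch reinforcement learning. In *NeurIPS*, 2022.
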